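# Pseudo-transient continuation for nonsmooth equations without a stability assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation (Ψtc) is designed to compute the limit $x^*$ of a trajectory. Its convergence theory assumes that $x^*$ is stable in a strong sense. We prove that a safeguarded form of the method needs no stability at all. The result covers locally Lipschitz semi-explicit differential algebraic equations whose generalized Jacobians have index one along a convergent trajectory. At $x^*$ the nonlinearity must be semismooth, with nonsingular generalized Jacobians. If the initial time step and the tolerances are small, the iteration converges to $x^*$, up to the error in the Jacobians, with the usual terminal rates. The thresholds do not depend on the dimension or on the size of a monotone linear part.

The main safeguard is a lower bound on the growth of the time step. Among growth laws with natural monotonicity properties, those that always work are exactly the ones that satisfy Osgood's condition and are not Lipschitz. Two piecewise linear examples show that the standard iteration must be changed. One is a counterexample to the differential algebraic case of the convergence theorem of Fowler and Kelley.

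**Key words.** pseudo-transient continuation, semismooth functions, differential algebraic equations, Osgood condition, mesh independence

**AMS subject classifications.** 65H10, 65H20, 65L05, 65L80

## 1. Introduction

In this paper we ask when Ψtc finds the steady state $x^*=\lim_{t\to\infty}x(t)$ selected by given initial data. The method takes linearly implicit Euler steps and lets the time step $\delta_n$ grow until the iteration becomes Newton's method.

Convergence was proved for smooth ordinary differential equations (ODEs) in [12] and for smooth differential algebraic equations (DAEs) in [4]. The closest work to ours is the semismooth theorem of Fowler and Kelley [8, Theorem 4.3]. A projected version of the method is analyzed in [13]. These results assume that the linearized step is a contraction near $x^*$ for every time step. The residual-based theories in [1, 7] assume a dissipative derivative, and [10] treats gradient systems. We know of no general theorem that assumes only that the trajectory converges.

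Theorem 4.3 below is such a theorem. Compared with [8], it dispenses with

- the contraction hypothesis, and every other form of stability of $x^*$;
- all hypotheses on neighboring trajectories;
- semismoothness away from $x^*$;
- invertibility of the iteration matrices for all time steps;
- any relation between the Jacobian error and the initial time step.

It also gives mesh-independent iteration counts for families of problems that satisfy its hypotheses uniformly. Mesh independence was left open in [8, §2.1]; for the local semismooth Newton iteration see [11]. One hypothesis is stronger than in [8]. We impose the index-one condition on all generalized Jacobians along the trajectory, in the spirit of [17], and not only on those that the algorithm selects.

We change the algorithm in three ways.

1. The time step must grow at least by a factor $1+\psi(\delta_n)$, for example with $\psi(\delta)=\delta\log(e+1/\delta)$. Forced growth is common in practice [2]. What is new is the rate. It is slow enough for the iteration to follow the trajectory for an arbitrarily long time, and fast enough to outrun every exponential instability.
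2. The algebraic variables are corrected when the constraint residual exceeds a tolerance. The linear solves must meet the same tolerance.
3. Very long steps are rejected. This never happens if the iteration matrices at $x^*$ are nonsingular and the parameters are small.

Without the first change the method can fail for all small initial time steps on a globally exponentially stable ODE (§5.2). Without the second it can fail on a DAE for every choice of time steps (§5.1), so [8, Theorem 4.3] is not correct for DAEs. Theorem 4.5 is a corrected and more general version of that theorem, with the original time step rule.

We review earlier results in §2. In §3 we state the algorithm and analyze a single step. The convergence theorems are in §4 and the examples are in §5.

## 2. Previous results

Norms are Euclidean, possibly scaled by a fixed factor, and $B(x,R)$ is an open ball. We write $e=x-x^*$.

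### 2.1. Nonsmooth analysis

Let $F$ be locally Lipschitz, with Clarke generalized Jacobian $\partial F$. The sets $\partial F(x)$ are nonempty, compact and convex. They are bounded by the local Lipschitz constant and upper semicontinuous in $x$. The mean value theorem says that $F(y)-F(x)=V(y-x)$ for some $V$ in the convex hull of $\partial F([x,y])$. See [3, §2.6].

$F$ is *semismooth* at $x$ [14, 16] if, for each $w$, the limit of $Vw'$ exists as $w'\to w$ and $\theta\downarrow0$, with $V\in\partial F(x+\theta w')$. In that case [16]
$$F(x+w)-F(x)-Vw=o(\|w\|),\qquad V\in\partial F(x+w).$$
$F$ is *semismooth of order* $p\in(0,1]$ if the remainder is $O(\|w\|^{1+p})$.

Following [8], we let $\mathcal D(x,C,h)$ be the set of matrices $V$ such that $\|V-\bar V\|\le Ch$ for some $\bar V\in\partial F(\bar x)$ with $\|\bar x-x\|\le h$. This models difference Jacobians, and $h=0$ gives $\partial F(x)$.

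### 2.2. Pseudo-transient continuation

Let $x=(u,v)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$ and $D=\operatorname{diag}(I,0)$. Any other nonsingular leading block of $D$ can be scaled away. Consider
$$Dx'=-F(x),\qquad F(x)=\begin{pmatrix}Au+f(x)\\ g(x)\end{pmatrix},\qquad x(0)=x_0. \tag{2.1}$$
Here $A$ is a matrix with $\langle Au,u\rangle\ge0$ for all $u$. Taking $A=0$ gives the setting of [8], and $N_2=0$ gives an ODE. We put $\Phi=(f,g)$. Solutions are continuous, with $u\in C^1$.

The standard iteration is $x_{n+1}=x_n+s_n$, where
$$M_n=\delta_n^{-1}D+V_n,\qquad r_n=M_ns_n+F(x_n),\qquad \|r_n\|\le\eta_n\|F(x_n)\|, \tag{2.2}$$
and $V_n\in\mathcal D(x_n,C,h)$. The time step comes from switched evolution relaxation (SER) [15], which we use in the closed form
$$\delta_n=\min\{\delta_{\max},\ \delta_0\|F(x_0)\|/\|F(x_n)\|\}. \tag{2.3}$$
This agrees with the usual recursion until $\delta_{\max}$ is reached.

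Assumption 4.1 of [8] requires that, for the matrices $V$ used near $x^*$,
$$\|(D+\delta V)^{-1}D\|\le 1/(1+\beta\delta)\quad\text{for all }\delta>0, \tag{2.4}$$
with $\beta>0$. Assumption 4.2 of [8] concerns a tube around the trajectory. There $F$ is semismooth, $V_{vv}^{-1}$ is bounded, and $(\delta^{-1}D+V)^{-1}$ is bounded for all $\delta>0$. Solutions that start in the tube stay in it and tend to $x^*$. Theorem 4.3 of [8] asserts that $x_n\to x^*$ if $\delta_0$, $\eta_n$ and $h$ are small and $\inf\delta_n>0$. Our references are to the technical report version of [8].

## 3. One-step theory

### 3.1. Assumptions and algorithm

Let $x(t)$, $t\ge0$, solve (2.1), with $F(x_0)\neq0$ and $F(x^*)=0$. Put $x(\infty)=x^*$.

**Assumption 3.1.** There are $L\ge1$, $R\in(0,1]$, a nonincreasing $\rho$ with $\rho(\infty)=\lim\rho(t)=0$, and a nondecreasing $\omega$ with $\omega(0+)=0$, such that the following hold for $0\le t\le\infty$, with $B_t=B(x(t),R)$.

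1. $\|x(t)-x^*\|\le\rho(t)$ and $\|F(x(t))\|\le L$.
2. $\Phi$ is $L$-Lipschitz on $B_t$.
3. $\|J^{-1}\|\le L$ for all $J$ in the closed convex hull $\mathcal J_t$ of $\{V_{vv}:V\in\partial F(x),\ x\in B_t\}$.
4. If $x\in B_\infty$ and $V\in\partial F(x)$, then $\|V^{-1}\|\le L$ and $\|e-V^{-1}F(x)\|\le\omega(\|e\|)\|e\|$.

For a single problem, the assumption only gives names to constants.

**Lemma 3.2.** *Let $F$ be locally Lipschitz and let $x(t)\to x^*$. Suppose that $V_{vv}$ is nonsingular for all $V\in\partial F(x(t))$, $0\le t\le\infty$, that $F$ is semismooth at $x^*$, and that all matrices in $\partial F(x^*)$ are nonsingular. Then Assumption 3.1 holds.*

*Proof.* The set $\Gamma=\{x(t):0\le t\le\infty\}$ is compact, which gives parts 1 and 2. For $z\in\Gamma$, the blocks $V_{vv}$ with $V\in\partial F(z)$ form a compact convex set of nonsingular matrices. So does a small closed neighborhood of this set. By upper semicontinuity, that neighborhood contains the blocks at all points of some ball about $z$. Cover $\Gamma$ by finitely many such balls and take $R$ below a Lebesgue number of the cover. This gives part 3. Part 4 follows from upper semicontinuity and semismoothness at $x^*$. □

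Assumption 3.1 is in force for the rest of §§3–4. If $x=(u,v)\in B_t$, the mean value theorem gives $\|v-v(t)\|\le L\|g(u,v)-g(u,v(t))\|$. Since $g(x(t))=0$,
$$\|x-x(t)\|\le2L^2\big(\|u-u(t)\|+\|g(x)\|\big). \tag{3.1}$$
In particular $u(\cdot)$ is $L$-Lipschitz and $x(\cdot)$ is $2L^3$-Lipschitz.

A *growth law* is a positive nondecreasing function $\psi$ on $(0,\infty)$. We will require
$$\lim_{\delta\to0}\frac{\psi(\delta)}{\delta}=\infty\qquad\text{and}\qquad\int_0^1\frac{d\delta}{\psi(\delta)}=\infty. \tag{3.2}$$
The second condition is Osgood's, and it implies $\psi(0+)=0$. The law $\psi(\delta)=\delta\log(e+1/\delta)$ satisfies both.

**Algorithm Ψ.** Choose $\delta_0>0$, $\delta_{\max}\in[2,\infty]$ and $\tau>0$. Put $\mu=1/(16L^4)$ and $\tau_n=\min\{\tau,\sqrt{\delta_n}\}$. For $n=0,1,\dots$:

1. Choose $V_n\in\mathcal D(x_n,L,h_n)$. If $M_n$ is nonsingular, find $s_n$ with $\|r_n\|\le\min\{\eta_n\|F(x_n)\|,\tau_n\}$, where $\eta_n\le1$.
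2. If $M_n$ is singular or $\|s_n\|^2>\|F(x_n)\|$, *reject* the step and put $x_{n+1}=x_n$. Otherwise start from $(u,v)=\tilde x_n=x_n+s_n$. While $\|g(u,v)\|>\tau_n$, replace $v$ by $v+d$, for any $d$ with
$$\|d\|\le L\|g(u,v)\|,\qquad\|g(u,v+d)\|\le(1-\mu)\|g(u,v)\|. \tag{3.3}$$
Call the result $x_{n+1}$.
3. Put
$$\delta_{n+1}=\min\Big\{\delta_{\max},\ \max\Big\{\frac{\delta_0\|F(x_0)\|}{\|F(x_{n+1})\|},\ \delta_n\big(1+\psi(\delta_n)\big)\Big\}\Big\}. \tag{3.4}$$

We use the conventions $1/0=\infty$ and $1/\infty=0$. The time steps are nondecreasing, so $\|g(x_n)\|\le\tau_n$ for all $n$. We write $t_n=\sum_{k<n}\delta_k$ and $\tilde e_n=\tilde x_n-x^*$. The constant $L$ may be any sufficiently large number.

### 3.2. Correction of the constraint

A Newton step for $v$ is the natural first candidate in (3.3). The next lemma supplies alternatives. Its proof adapts Goldstein's descent step [9] and the sampling argument of [18]; see also [6].

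**Lemma 3.3.** *Let $\Lambda=1+16L^6$ and suppose that $\Lambda\|\tilde x_n-x(t)\|<R$ for some $t\in[0,\infty]$. Then the correction loop is well defined and finite, and*
$$\|x_{n+1}-\tilde x_n\|\le(\Lambda-1)\|\tilde x_n-x(t)\|.$$
*In each pass, $d/\|g(u,v)\|$ can be taken from a finite set that depends only on $L$ and $N_2$. If $F$ is semismooth in $B_t$ and exact generalized Jacobians are available, random sampling finds $d$ in at most $16L^8+1$ expected trials, whatever the dimension.*

*Proof.* After $j$ passes the constraint residual is at most $(1-\mu)^jL\|\tilde x_n-x(t)\|$. Summing the first inequality in (3.3) gives the displacement bound. It also shows that all trial points lie in $B_t$. It remains to find $d$.

Let $y=g(u,v)\ne0$, $\alpha=1/(2L^2)$ and $P=\{J^Ty:J\in\mathcal J_t\}$. The set $P$ is compact and convex, and $\|y\|/L\le\|p\|\le L\|y\|$ on $P$. For $p\in P$ put $\Delta_p=y-g(u,v-\alpha p)$, so that $\|\Delta_p\|\le L\alpha\|p\|$. If
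$$\langle y,\Delta_p\rangle\ge\alpha\|p\|^2/2, \tag{3.5}$$
then
$$\|y-\Delta_p\|^2\le\|y\|^2-\alpha\|p\|^2/2\le(1-2\mu)^2\|y\|^2 .$$
Hence every $d$ within $\mu\|y\|/L$ of $-\alpha p$ satisfies (3.3).

The shortest vector $p$ of $P$ satisfies (3.5), because $\Delta_p=\alpha Jp$ for some $J\in\mathcal J_t$ and $\langle J^Ty,p\rangle\ge\|p\|^2$. So a $(\mu/L)$-net of the unit ball serves as the finite set.

For the last claim, start with any $p\in P$. If $d=-\alpha p$ fails (3.3), draw $\theta$ uniformly from $[0,1]$. Put $q=V_{vv}^Ty$ with $V\in\partial F(u,v-\theta\alpha p)$, and replace $p$ by the shortest vector $p_+$ of the segment $[p,q]$.

By semismoothness, the diameter of the set of possible vectors $V_{vv}p$ has right limit zero at every $\theta$. It therefore vanishes off a countable set. By the mean value theorem, $-\alpha V_{vv}p$ is then the derivative of $g(u,v-\theta\alpha p)$ for almost every $\theta$. As (3.5) fails,
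$$\mathbb E\langle q,p\rangle=\langle y,\Delta_p\rangle/\alpha<\|p\|^2/2.$$
Comparing $p_+$ with $p+\lambda(q-p)$ for $\lambda=1/(8L^4)$ gives
$$\mathbb E\|p_+\|^2\le\|p\|^2-\lambda\|p\|^2+4\lambda^2L^2\|y\|^2\le\|p\|^2-\|y\|^2/(16L^6).$$
Since $\|p\|^2\le L^2\|y\|^2$, the expected number of failures is at most $16L^8$. □

The results below hold however the vectors $d$ are chosen.

If $x_n\in B(x(t),R/2)$ and $h_n\le\min\{R/2,1/(2L^2)\}$, then
$$V_n=\operatorname{diag}(A,0)+W,\qquad\|W\|\le2L,\qquad\|W_{vv}^{-1}\|\le2L. \tag{3.6}$$
Suppose this holds with $t=\infty$, the step is accepted, and $\Lambda\|\tilde e_n\|<R$. We have
$$F(\tilde x_n)=r_n-\delta_n^{-1}Ds_n+[\Phi(\tilde x_n)-\Phi(x_n)-Ws_n],$$
and the correction changes only $v$. Hence
$$\|e_{n+1}\|\le\Lambda\|\tilde e_n\|,\qquad\|F(x_{n+1})\|\le\|r_n\|+(\delta_n^{-1}+3L)\|s_n\|+L\Lambda\|\tilde e_n\|. \tag{3.7}$$

### 3.3. Small time steps

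To keep $\|A\|$ out of the estimates, we compare the iterates with the averages
$$x^\epsilon(t)=\int_0^1x(t+\epsilon\theta)\,d\theta,\qquad x^\epsilon(\infty)=x^* .$$
This costs a square root in the order of accuracy, as is usual for monotone problems [5].

**Lemma 3.4.** *There are $c\in(0,1)$ and $C_1\ge1$, depending only on $L$ and $R$, with the following property. Let $t\in[0,\infty]$, $x_n\in B_t$ and $a=\|u_n-u^\epsilon(t)\|$. Suppose that*
$$a,\ \epsilon,\ \delta_n,\ h_n\le c,\qquad\|g(x_n)\|\le\epsilon,\qquad\tau_n\le\epsilon,$$
*and that $\delta_n\le\epsilon^2$ if $t<\infty$. Then the step is accepted, the correction is well defined, and*
$$\|u_{n+1}-u^\epsilon(t+\delta_n)\|+\epsilon\le(1+C_1\delta_n)(a+\epsilon), \tag{3.8}$$
$$\|s_n\|+\|x_{n+1}-x(t+\delta_n)\|\le C_1(a+\epsilon)<R. \tag{3.9}$$

*Proof.* Let $C$ denote constants that depend only on $L$. Write $\delta=\delta_n$, $y=x^\epsilon(t)$ and $y^+=x^\epsilon(t+\delta)$. By (3.1), the points $x_n$, $y$, $y^+$ and $x(t+\delta)$ are within $C(a+\epsilon)$ of $x(t)$. So (3.6) holds if $c$ is small.

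Put $S=A+W_{uu}-W_{uv}W_{vv}^{-1}W_{vu}$. The system $M_nz=\delta^{-1}Dw+b$ is equivalent to
$$(I+\delta S)z_u=w_u+\delta(b_u-W_{uv}W_{vv}^{-1}b_v),\qquad z_v=W_{vv}^{-1}(b_v-W_{vu}z_u). \tag{3.10}$$
Monotonicity of $A$ gives $\|(I+\delta S)^{-1}\|\le1+C\delta$ for small $c$. Thus $M_n$ is nonsingular, and
$$\|z_u\|\le(1+C\delta)\|w_u\|+C\delta\|b\|,\qquad\|z\|\le C(\|w_u\|+\|b\|). \tag{3.11}$$

Next consider the defect $\ell=\delta^{-1}D(y^+-y)+F(y^+)$, which is zero if $t=\infty$. If $t<\infty$, averaging (2.1) gives
$$\|D(x^\epsilon)'(t+\delta)+F(y^+)\|\le C\epsilon,$$
because the linear term commutes with the average. Also, $(u^\epsilon)'(t)=(u(t+\epsilon)-u(t))/\epsilon$ has Lipschitz constant $2L/\epsilon$. Hence $\|\ell\|\le C\epsilon+L\delta/\epsilon\le C\epsilon$.

The vectors $z=\tilde x_n-y^+$ and $w=x_n-y$ satisfy $M_nz=\delta^{-1}Dw+b$ with
$$b=r_n-\ell+\Phi(y^+)-\Phi(x_n)-W(y^+-x_n),\qquad\|b\|\le C(a+\epsilon).$$
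So (3.11) gives the bound in (3.8) for $\tilde u_n$. It also gives
$$\|s_n\|+\|\tilde x_n-x(t+\delta)\|\le C(a+\epsilon).$$

Applying (3.11) with $w=0$ and $b=r_n-F(x_n)$ gives $\|s_n\|\le C\|F(x_n)\|$. Therefore $\|s_n\|^2\le Cc\|F(x_n)\|$, and the step is accepted if $c$ is small. Now $u_{n+1}=\tilde u_n$, and Lemma 3.3 gives (3.9) after a last reduction of $c$. □

## 4. Convergence of Ψtc

As in [4, 8, 12], we first identify a region of local convergence and then show that the iteration enters it.

### 4.1. Local phase

The residual is not bounded by the error uniformly in $A$, so we use
$$E_n=\|e_n\|+\|F(x_n)\|/(16L).$$
The next lemma is a uniform version of the local estimates in [8].

**Lemma 4.1.** *There are $\epsilon_T\in(0,1]$, $\delta_T\ge2$ and $K_T$, depending only on $L$, $R$ and $\omega$, with the following property. If $E_n,\eta_n,h_n\le\epsilon_T$ and $\delta_n\ge\delta_T$, then the step is accepted, the correction is well defined, and*
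$$\|e_{n+1}\|\le K_T\Big(\big(\delta_n^{-1}+\omega(2\|e_n\|)\big)\|e_n\|+\eta_n\|F(x_n)\|+h_n\Big), \tag{4.1}$$
$$E_{n+1}\le E_n/2+K_Th_n. \tag{4.2}$$

*Proof.* Take $\bar x$ and $\bar V$ from the definition of $\mathcal D$, and put $\bar e=\bar x-x^*$. Then $M_n=\bar V+Z$, where $\|Z\|\le\delta_n^{-1}+Lh_n\le1/(2L)$. Hence $\|M_n^{-1}\bar V\|\le2$ and $\|M_n^{-1}\|\le2L$. We have
$$M_n\tilde e_n=Ze_n+r_n+[\bar V\bar e-F(\bar x)]+[\bar V(x_n-\bar x)-F(x_n)+F(\bar x)].$$
The matrix $A$ cancels in the last bracket, whose norm is therefore at most $2Lh_n$. By part 4 of Assumption 3.1, $M_n^{-1}$ maps the first bracket to a vector of norm at most
$$2\omega(\|\bar e\|)\|\bar e\|\le4\omega(2\|e_n\|)\|e_n\|+4\omega(2h_n)h_n .$$
So $\|\tilde e_n\|$ satisfies a bound of the form (4.1).

For small $\epsilon_T$ we obtain $\Lambda\|\tilde e_n\|<R$ and $\|s_n\|\le\|e_n\|+\|\tilde e_n\|\le1/(4L)$. Since also $\|s_n\|\le4L\|F(x_n)\|$, the step is accepted. Now (3.7) gives (4.1), and
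$$E_{n+1}\le\|e_n\|/4+\eta_n\|F(x_n)\|/(16L)+C\|\tilde e_n\| .$$
This implies (4.2) if $\epsilon_T$ and $1/\delta_T$ are small. □

### 4.2. Global phase

SER enlarges the time step when the residual is small. The next lemma shows that a very small residual cannot occur too early.

**Lemma 4.2.** *For each $\zeta>0$ there is $\xi>0$, depending only on $\zeta$, $L$, $R$ and $\rho$, with the following property. If $\|z-x(t)\|\le\xi$ and $\|F(z)\|\le\xi$, then $\|x(t')-x^*\|\le3\zeta$ for all $t'\ge t$.*

*Proof.* Choose $T$ with $\rho(T)\le\zeta$. Only $t\le t'\le T$ needs attention. Let $\varphi(t')=\|u(t')-z_u\|$. As long as $z\in B_{t'}$, (3.1) gives $\|z-x(t')\|\le2L^2(\varphi+\xi)$. Monotonicity of $A$ then gives, almost everywhere,
$$\varphi'\le L\|z-x(t')\|+\xi\le3L^3(\varphi+\xi).$$
By Gronwall's inequality, $\|z-x(t')\|\le4L^2e^{3L^3T}\xi$. Choose $\xi$ so that this is less than $\min\{R,\zeta\}$. The bound then holds on all of $[t,T]$, and
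$$\|x(t')-x^*\|\le\|x(t')-z\|+\|z-x(T)\|+\rho(T)\le3\zeta.\qquad\square$$

We can now prove the main result.

**Theorem 4.3.** *Let Assumption 3.1 hold, and let the growth law satisfy (3.2). There are $\epsilon_0>0$ and $K$, depending only on $L$, $R$, $\rho$, $\omega$ and $\psi$, with the following property.*

*If $\delta_0$, $\tau$ and all $\eta_n$, $h_n$ are at most $\epsilon_0$, and $\delta_{\max}\ge\delta_T$, then Algorithm Ψ is well defined and rejects at most $K$ steps. There is $n_T\le\delta_0^{-1}+K$ such that $E_n\le1$, (4.1) and (4.2) hold for all $n\ge n_T$. Moreover $\delta_n\to\delta_{\max}$, and*
$$\limsup\|e_n\|\le2K_T\limsup h_n .$$

*Proof.* By (3.2) we can fix $\delta_a\le c$ such that $\psi(\delta_a)\le1$ and
$$(1+3C_1\delta)^4\le1+\psi(\delta)\qquad\text{for }0<\delta\le\delta_a.$$
Whenever $\delta_k\le\delta_a$, (3.4) then gives
$$\delta_{k+1}\ge\delta_k(1+\psi(\delta_k))\ge(1+3C_1\delta_k)^4\delta_k. \tag{4.3}$$

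We will choose a small $\sigma<\delta_a/2$, and after that $\epsilon_0\le\sigma$. The constants $C$ below depend only on $L$, $R$ and $\psi$, and not on $\sigma$. Let $m$ be the first index with $\delta_m>\sigma$, and let $m_2\ge m$ be the first with $\delta_{m_2}>\delta_a$.

*Step 1: the iteration follows the trajectory up to index $m$.* Put $\epsilon_k=\sqrt{\delta_k}$ and $a_k=\|u_k-u^{\epsilon_k}(t_k)\|$. We claim that $a_k\le2L\epsilon_k$ for $k<m$.

This is clear for $k=0$. If it holds for $k$ and $\sigma$ is small, Lemma 3.4 applies with $t=t_k$ and $\epsilon=\epsilon_k$. Suppose $k+1<m$. Since $\|u^\epsilon(t)-u^{\epsilon'}(t)\|\le L|\epsilon-\epsilon'|$, (3.8) gives
$$a_{k+1}\le2L\epsilon_k+3LC_1\delta_k\epsilon_k+L(\epsilon_{k+1}-\epsilon_k).$$
By (4.3), $3C_1\delta_k\epsilon_k\le\epsilon_{k+1}-\epsilon_k$. Hence $a_{k+1}\le2L\epsilon_{k+1}$, which proves the claim.

With $C_2=3LC_1$, (3.9) yields
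$$\|x_k-x(t_k)\|\le C_2\sqrt{\delta_{k-1}},\qquad1\le k\le m. \tag{4.4}$$
No factor in this estimate grows with $t_k$.

*Step 2: $x_m$ is close to $x^*$.* Let $\zeta=\sqrt\sigma$. Take $\xi$ from Lemma 4.2, and $T$ with $\rho(T)\le\zeta$. Choose $\sigma_1\le\sigma$ with $C_2\sqrt{\sigma_1}\le\xi$. By Osgood's condition there is $\sigma_2<\sigma_1$ with
$$\int_{\sigma_2}^{\sigma_1}\frac{d\delta}{\psi(\delta)}\ge T.$$
We require $\epsilon_0\le\min\{\sigma_2,\xi\sigma_2/L\}$.

Let $m_1\le m$ be the first index with $\delta_{m_1}>\sigma_1$. Let $j\le m_1$ be the last index with $\delta_j>\delta_{j-1}(1+\psi(\delta_{j-1}))$, and put $j=0$ if there is none. For $j\le k<m_1$ we have $\delta_k=(\delta_{k+1}-\delta_k)/\psi(\delta_k)$. Since $\psi$ is nondecreasing,
$$t_m\ge t_{m_1}\ge\int_{\delta_j}^{\delta_{m_1}}\frac{d\delta}{\psi(\delta)} .$$

If $\delta_j\le\sigma_2$, then $t_m\ge T$. Otherwise $j\ge1$, and the maximum in (3.4) that defines $\delta_j$ is attained by the SER term. Then $\|F(x_j)\|\le L\delta_0/\sigma_2\le\xi$, and $\|x_j-x(t_j)\|\le\xi$ by (4.4). So Lemma 4.2 applies with $z=x_j$.

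In both cases $\|x(t_m)-x^*\|\le3\sqrt\sigma$, and therefore
$$\|e_m\|\le(C_2+3)\sqrt\sigma .$$

*Step 3: from $m$ to $m_2$.* Apply Lemma 3.4 with $t=\infty$ and $\epsilon=\sqrt\sigma\ge\tau$. By (3.8), (4.3) and induction, for $m\le k<m_2$,
$$\|u_k-u^*\|+\sqrt\sigma\le(C_2+4)\sqrt\sigma\,(\delta_k/\delta_m)^{1/4}\le(C_2+4)\sigma^{1/4}.$$
For small $\sigma$ this is at most $c$, so the lemma applies at each of these steps. By (3.9),
$$\|s_k\|+\|e_{k+1}\|\le C\sigma^{1/4}.$$

We also need the residual at $m_2$. If $\delta_{m_2}>\delta_{m_2-1}(1+\psi(\delta_{m_2-1}))$, the SER term gives $\|F(x_{m_2})\|\le L\delta_0/\delta_a\le C\sigma$. Otherwise $\delta_{m_2-1}>\delta_a/2>\sigma$, so $m_2>m$. Then (3.7), with $\|r_{m_2-1}\|\le\tau$, gives $\|F(x_{m_2})\|\le C\sigma^{1/4}$. In both cases
$$E_{m_2}\le C\sigma^{1/4}. \tag{4.5}$$

No step has been rejected so far. For $k<m_2$, (4.3) gives
$$\delta_k^{-1}-\delta_{k+1}^{-1}\ge\psi(\delta_k)/(2\delta_k)\ge1,$$
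so $m_2\le\delta_0^{-1}$.

*Step 4: intermediate time steps.* Let $n_T$ be the first index with $\delta_{n_T}\ge\delta_T$. By (3.4),
$$n_T-m_2\le K:=\big\lceil\log(\delta_T/\delta_a)/\log(1+\psi(\delta_a))\big\rceil .$$
Let $m_2\le k<n_T$. A rejected step leaves $E_k$ unchanged. An accepted step has $\|s_k\|\le(16LE_k)^{1/2}$. So, if $E_k$ is small, Lemma 3.3 and (3.7) apply and give $E_{k+1}\le C\sqrt{E_k}$.

The number $K$ does not depend on $\sigma$. By (4.5), we can therefore fix $\sigma$ so small that these estimates apply at every such step and $E_{n_T}\le\epsilon_T$.

*Step 5: terminal phase.* Require also $\epsilon_0\le\min\{\epsilon_T,\epsilon_T/(2K_T)\}$. By Lemma 4.1 and induction, $E_n\le\epsilon_T$ for all $n\ge n_T$, no further step is rejected, and (4.1) and (4.2) hold. The bound on $\limsup\|e_n\|$ follows from (4.2), and $\delta_n\to\delta_{\max}$ follows from (3.4). □

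Neither $A$ nor the dimension enters $\epsilon_0$ or $K$. Consider a family of discretizations that satisfies Assumption 3.1 with common $L$, $R$, $\rho$ and $\omega$, and take $h_n=0$. Then one $\delta_0$ works on every mesh, and the error is at most $2^{-k}$ once $n\ge\delta_0^{-1}+K+k$.

**Corollary 4.4.** *Let the hypotheses of Lemma 3.2 hold, and choose the parameters as in Theorem 4.3.*

1. *If $h_n\to0$, then $x_n\to x^*$.*
2. *If $\delta_{\max}=\infty$, $\eta_n\to0$ and $h_n=o(\|F(x_n)\|)$, the convergence is q-superlinear. It has q-order $1+p$ if, in addition, $F$ is semismooth of order $p$ at $x^*$, $\eta_n=O(\|F(x_n)\|^p)$ and $h_n=O(\|F(x_n)\|^{1+p})$.*
3. *If $\delta^{-1}D+V$ is nonsingular for all $\delta>0$ and $V\in\partial F(x^*)$, then no step is rejected, provided that $\epsilon_0$ is reduced suitably.*

*Proof.* Part 1 is contained in the theorem. For part 2, use (4.1) together with $\|F(x_n)\|=O(\|e_n\|)$ and $\delta_n^{-1}\le\|F(x_n)\|/(\delta_0\|F(x_0)\|)$. For order $p$ one can take $\omega(r)=O(r^p)$.

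For part 3, compactness of $[\delta_a,\delta_T]\times\partial F(x^*)$ and upper semicontinuity bound $\|M_k^{-1}\|$ in Step 4, if $\sigma$ is small. Then $\|s_k\|^2\le C\|F(x_k)\|^2\le\|F(x_k)\|$. □

For an ODE, part 3 means that the iteration is (2.2) itself. Only the time step rule and the tolerance $\tau_n$ are new.

### 4.3. The original time step rule

If the contraction hypothesis holds in some norm, the growth law can be omitted. Let $S_n=V_{uu}-V_{uv}V_{vv}^{-1}V_{vu}$, formed from the blocks of $V_n$.

**Theorem 4.5.** *Let the hypotheses of Lemma 3.2 hold, and use (2.3) in place of (3.4) in Algorithm Ψ. Suppose there are a norm $|\cdot|$ on $\mathbb R^{N_1}$, a number $\beta>0$ and a neighborhood of $x^*$ such that, whenever $x_n$ lies in that neighborhood,*
$$|(I+\delta S_n)^{-1}|\le1/(1+\beta\delta)\quad\text{for all }\delta>0. \tag{4.6}$$
*If $\delta_0$, $\tau$, $\sup\eta_n$ and $\sup h_n$ are sufficiently small and $\delta_{\max}\ge\delta_T$, then no step is rejected and $\limsup\|e_n\|\le C\limsup h_n$. If also $h_n\to0$, then $x_n\to x^*$, $\delta_n\to\delta_{\max}$, and (4.1) holds for large $n$.*

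By (3.10), condition (2.4) implies (4.6) in the Euclidean norm.

*Proof.* Constants may now depend on the problem. Let $x_n$ be near $x^*$ and let $h_n\le h$. As in Lemma 4.1,
$$M_n\tilde e_n=\delta_n^{-1}De_n+b,\qquad\|b\|\le\theta\|e_n\|+Ch,$$
where $\theta$ is as small as we like if $\|e_n\|$ and $\eta_n$ are small. By (3.10) and (4.6), $M_n^{-1}$ is uniformly bounded, so the step is accepted. With (3.7) we also obtain
$$|u_{n+1}-u^*|\le\frac{|u_n-u^*|+C\delta_n\|b\|}{1+\beta\delta_n},\qquad\|e_{n+1}\|\le C_3\big(|u_n-u^*|+\|b\|\big).$$

Put $Y_n=\max\{|u_n-u^*|,\|e_n\|/(4C_3)\}$ and $\gamma_n=\beta\delta_n/(1+\beta\delta_n)$. For small $\theta$, and with a suitable constant $C_4$,
$$Y_{n+1}\le\max\{(1-\gamma_n/2)Y_n+\gamma_nC_4h,\ \ Y_n/2+C_4h\}.$$
Hence
$$(Y_{n+1}-2C_4h)_+\le(1-\gamma_n/2)(Y_n-2C_4h)_+ .$$
So a small sublevel set of $Y$ is invariant when $h$ is small. The residual is bounded there, so $\inf\gamma_n>0$. All conclusions follow once the iteration enters this set; for (4.1) use Lemma 4.1.

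Choose $\zeta$ so that the set contains the closed ball of radius $4\zeta$ about $x^*$. Take $\xi$ and $T$ as in Lemma 4.2. Fix $\epsilon$ with
$$C_1(L+1)e^{C_1T}\epsilon\le\min\{c,\zeta,\xi\},$$
and let $\tau\le\epsilon$ and $\delta_0\le\epsilon^2\min\{1,\xi/L\}$. As long as $\delta_k\le\epsilon^2$ and $t_k\le T$, Lemma 3.4 gives inductively
$$\|u_k-u^\epsilon(t_k)\|+\epsilon\le(L+1)e^{C_1t_k}\epsilon,\qquad\|x_{k+1}-x(t_{k+1})\|\le\min\{\zeta,\xi\}.$$
These time steps are bounded below, because $F$ is bounded near the trajectory. So there is a first $m$ with $t_m>T$ or $\delta_m>\epsilon^2$. In the second case $\|F(x_m)\|\le\xi$, and Lemma 4.2 applies. In both cases $\|e_m\|\le4\zeta$. □

## 5. Examples

In §§5.1–5.3 the Jacobians and the linear solves are exact.

### 5.1. Failure without the correction

Let
$$F(u,v)=\big(u-1,\ \max\{v-2u,\ \min\{3v,\ v+2u\}\}\big),\qquad x_0=(-1,-2).$$
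All generalized Jacobians have $V_{vv}\in[1,3]$. The constraint set is the graph of $v=2\min\{u,0\}$, and every consistent solution moves monotonically along it to $x^*=(1,0)$. Tubes about the trajectory are therefore invariant for consistent data.

Near $x^*$ we have $F=(u-1,3v)$, so (2.4) holds with $\beta=1$. The map $F$ is piecewise linear, hence semismooth. The matrices $\delta^{-1}D+V$ are triangular, with uniformly bounded inverses.

Thus Assumptions 4.1 and 4.2 of [8] hold, with one caveat. Part 5(b) of the latter, as printed, bounds $\|\delta^{-1}D+V\|$ for all $\delta>0$, which is impossible when $D\ne0$. If it is read as a bound on $V$ or on $(D+\delta V)^{-1}D$, it holds here.

**Proposition 5.1.** *At the origin, select the Jacobian of the piece $v-2u$. For every sequence of positive time steps, the iteration (2.2) satisfies $|v_n|=2|u_n|$ for all $n$. In particular it does not converge to $x^*$.*

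*Proof.* We have $u_{n+1}-1=(u_n-1)/(1+\delta_n)$, so $u_n$ increases. The second equation of (2.2) says that the linear piece of $g$ used at $x_n$ vanishes at $x_{n+1}$.

If $u_n\le0$ and $v_n=2u_n$, that piece is $v-2u$, so $v_{n+1}=2u_{n+1}$. If $u_n>0$ and $v_n=\pm2u_n$, the only active piece is $v\pm2u$, so $v_{n+1}=\mp2u_{n+1}$. □

The residuals are bounded above and away from zero. So SER keeps $\inf\delta_n>0$, and the iterates approach the cycle $(1,\pm2)$ for every $\delta_0$. This contradicts [8, Theorem 4.3]. The gap is in [8, Lemma 4.2], where the semismoothness remainder is taken to be uniform along the trajectory. Across a kink it can be as large as the step.

### 5.2. Failure without the growth law

Let $Q(a,b)=(-b,a)$. Define $H$ on the closed first quadrant by
$$H(a,b)=(b,\,-\max\{a-b,0\}),$$
and extend it to the plane by $H(Qx)=QH(x)$. Then $H$ is continuous, and $\|x\|/2\le\|H(x)\|\le\|x\|$. It is linear on eight sectors. Up to rotation, the sectors and matrices are of two types:
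$$\Sigma_0=\{0\le a\le b\},\quad P_0=\begin{pmatrix}0&1\\0&0\end{pmatrix};\qquad\Sigma_1=\{0\le b\le a\},\quad P_1=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

Let $F(x)=H(x)+\kappa(I-Q)x$, with $0<\kappa\le1/10$ and $D=I$. Since $\langle x,H(x)\rangle\ge0$, every solution satisfies $\|x(t)\|\le e^{-\kappa t}\|x_0\|$.

For $z=(a,b)$, the form $\langle-Qz,P_iz\rangle$ equals $b^2$ or $a^2-ab+b^2$. Hence every generalized Jacobian $V$ of $F$ satisfies
$$\langle-Qz,Vz\rangle\ge\kappa\|z\|^2,\qquad\operatorname{tr}V\ge2\kappa.$$
It follows that $\|(\delta^{-1}I+V)^{-1}\|\le1/\kappa$ for all $\delta>0$, and that the eigenvalues of $V$ have real part at least $\kappa$. By Corollary 4.4, Algorithm Ψ converges without rejections when its parameters are small. The standard iteration does not converge.

**Proposition 5.2.** *There are $\kappa>0$ and $\Delta$ with the following property. Let $x_0\ne0$, $\delta_0<3$ and $\delta_{\max}>\Delta$, and let $V_n$ be the matrix of $F$ on a sector containing $x_n$. Then (2.2) and (2.3) give $\|F(x_n)\|\ge\delta_0\|F(x_0)\|/\Delta$ for all $n$.*

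*Proof.* It suffices to show that $\delta_n\le\Delta$ when $\delta_{\max}=\infty$. The iteration is then
$$x^+=(I+\delta V)^{-1}x,\qquad\delta^+=\delta\|F(x)\|/\|F(x^+)\|.$$
For $0\le\kappa\le1/10$ we have $\|x\|/3\le\|F(x)\|\le2\|x\|$ and $\|V\|\le2$. Hence $\delta^+\le G(\delta):=6\delta(1+2\delta)$. Put $\Delta=G(G(G(G(3))))$. It is enough to exclude four consecutive time steps that are all at least 3.

First let $\kappa=0$ and $\delta\ge3$. A step of type 0 maps $(a,b)\in\Sigma_0$ to $(a-\delta b,b)$. So
$$\delta^+\le\frac{2\delta}{\sqrt{1+(\delta-1)^2}}\le2\sqrt2<3 .$$
Four consecutive large time steps therefore require three consecutive steps of type 1.

A step of type 1 maps $(a,b)\in\Sigma_1\setminus\{0\}$ to a positive multiple of $(a+\delta(a-b),\,b+\delta a)$. This point lies in the open first quadrant and has slope at least $3/4$. It lies in the interior of $\Sigma_0$ if $(1+\delta)b>a$. So after two steps of type 1 the iterate is in the interior of a sector of type 0, and a third is impossible.

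Now suppose that four consecutive large time steps occur for a sequence $\kappa\to0$. The first such block in each orbit follows a time step below 3, so its entries lie in $[3,\Delta]$. By homogeneity, we may scale the first iterate of the block to unit length. Along a subsequence the sectors used are fixed, and the iterates and time steps converge. The limit is a block of the kind just excluded for $\kappa=0$. □

### 5.3. Sharpness of the growth conditions

**Proposition 5.3.** *Let $\psi$ be a growth law such that $\psi(\delta)/\delta$ is nonincreasing, and let $\delta_{\max}=\infty$. If either condition in (3.2) fails, there is an ODE satisfying Assumption 3.1 for which Algorithm Ψ fails to converge to $x^*$ for arbitrarily small $\delta_0$. This holds with or without the test on $\|s_n\|$.*

*Proof.* Suppose first that the integral is finite. Put $q=1+\psi(1)$ and $T=\int_0^qd\delta/\psi(\delta/q)<\infty$, and consider the sequence $\delta_{k+1}=\delta_k(1+\psi(\delta_k))$. If $\delta_k\le1$, then $\delta_{k+1}\le q\delta_k$, so
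$$\delta_k\le\int_{\delta_k}^{\delta_{k+1}}\frac{d\delta}{\psi(\delta/q)}.$$
The time steps not exceeding 1 thus sum to at most $T$. Hence at most one $t_n$ lies in $(T,T+1)$.

Choose disjoint closed intervals $I_1,I_2\subset(T,T+1)$. Let $F_i$ be a smooth scalar function that equals $-1$ outside $I_i$ and whose first zero is simple. The trajectory from $x_0=0$ converges to that zero.

Until the iteration meets $I_i$, its time steps are the sequence above and its iterates belong to $\{t_n\}$. (With the test, it stalls once $\delta_n>1$.) For each $\delta_0$, the set $\{t_n\}$ misses one of the two intervals. So one of the two problems fails for a sequence $\delta_0\to0$.

Suppose next that the first condition fails. Then $\psi(\delta)\le\gamma\delta$ for some $\gamma\ge1$. Put $\lambda=8\gamma$ and
$$F(y,z,w)=\big(y,\ 2z,\ y^2-z-\lambda\min\{w,1\}\big),\qquad x_0=(1,1,0).$$
The solution $(e^{-t},e^{-2t},0)$ tends to $x^*=0$, and $F'(0)$ is nonsingular.

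Let $\chi_n=1$ if $w_n<1$ and $\chi_n=0$ otherwise. An accepted step satisfies $y_{n+1}=y_n/(1+\delta_n)$, $z_{n+1}=z_n/(1+2\delta_n)$ and
$$(\delta_n^{-1}-\lambda\chi_n)(w_{n+1}-w_n)=\lambda\min\{w_n,1\}+(z_{n+1}-y_{n+1}^2)+(y_{n+1}-y_n)^2 .$$
By induction $z_n\ge y_n^2$. So once $w_n\ge1$, it remains so.

Let $n_1$ be the first index with $\delta_{n_1}\ge\sqrt{\delta_0}$, and suppose that $w_n<1$ for all $n\le n_1$. For small $\delta_0$, all steps before $n_1$ are accepted, since $F(x_n)$ is bounded and $\|s_n\|\le C\delta_n\|F(x_n)\|$. Moreover $w_1\ge\delta_0^3/4$, and
$$w_{n+1}\ge\frac{w_n}{1-\lambda\delta_n}\ge(1+\delta_n)^\lambda w_n.$$

Put $\Pi_n=\prod_{k<n}(1+\delta_k)=1/y_n$. The SER term is at most $3\delta_0\Pi_n$, and $1+\psi(\delta)\le(1+\delta)^\gamma$. By induction $\delta_n\le3\delta_0\Pi_n^\gamma$ for $n\le n_1$. Therefore
$$w_{n_1}\ge\frac{\delta_0^3}{4}\Big(\frac{\Pi_{n_1}}{2}\Big)^{8\gamma}\ge\frac{1}{4\cdot2^{8\gamma}\,3^{8}\,\delta_0}>1$$
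for small $\delta_0$. This is a contradiction, so $w_n\ge1$ for all large $n$. □

### 5.4. Mesh independence

Uniformity of $\rho$ and $\omega$ is a hypothesis that must be checked for each discretization. We do not claim it for the dead core problem of [8, §5]. The following example shows how a uniform $\omega$ arises.

Let $A$ be the central difference approximation of $-d^2/dz^2$ on $(0,1)$, with Dirichlet conditions and the scaled $l^2$ norm. Let $f(u)_i=\phi(u_i)-b_i$, where $\phi$ is $L$-Lipschitz and piecewise linear with finitely many kinks. Parts 2 and 3 of Assumption 3.1 hold on every mesh, although $\|A\|$ is unbounded.

Suppose that part 1 and the bound $\|V^{-1}\|\le L$ hold uniformly. Suppose also that, on every mesh, the fraction of nodes at which $u_i^*$ has distance in $(0,s]$ from the set of kinks is at most $\nu(s)$, where $\nu$ is nondecreasing and $\nu(0+)=0$.

For $s$ below the spacing of the kinks, the remainder $F(u)-Ve$ vanishes except at those nodes and at nodes with $|e_i|\ge s$. Its scaled $l^1$ norm is therefore at most
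$$2L\big(\nu(s)^{1/2}\|e\|+\|e\|^2/s\big).$$
The discrete Green's function is bounded, and $V^{-1}=(I-V^{-1}(V-A))A^{-1}$. So $V^{-1}$ is uniformly bounded from $l^1$ to $l^2$. Taking $s=\|e\|^{1/2}$ gives part 4, for small $R$, with
$$\omega(r)=C\big(r^{1/2}+\nu(r^{1/2})^{1/2}\big).$$
Theorem 4.3 then yields an initial time step and an iteration bound that are valid on all meshes.
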